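\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vol}{\textup{vol}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Rigidity of Radial Heat Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the metric measure spaces on which a heat kernel can be evaluated by a kernel method, that is, as a function of time and distance. For local heat kernels, we prove that a connected proper space with this property is a smooth harmonic Riemannian manifold carrying its Brownian motion. No assumption on curvature, dimension, doubling or geodesics is made. For self-similar kernels $t^{-\alpha/\beta}\Phi(d/t^{1/\beta})$, local or nonlocal, with unknown exponents and an unknown decreasing profile $\Phi$, we prove that the space is $\R^n$ with a power of the Euclidean distance and that the kernel is Gaussian or stable. This settles the case of equality in the heat kernel dichotomy of Grigor'yan and Kumagai. The classification is stable under limits and yields a theorem of Marstrand--Preiss type. For Euclidean distances, and for geodesic distances on doubling spaces, if a heat kernel is asymptotic to a self-similar kernel on a set of positive measure, then $\alpha$ is an integer, $\beta\le 2$, the set is rectifiable, and the profile is the Gaussian or stable density.
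\end{abstract}

\end{frontmatter}

\section{Introduction}

A kernel method sees a data set only through a function of the pairwise distances. The diffusion maps algorithm \cite{CL} gives this a geometric meaning: on a Riemannian manifold, a Gaussian function of the distance is the leading term of the heat kernel. Antil, Berry and Harlim \cite{ABH} asked which other operators can be reached in this way. They started from the dichotomy of Grigor'yan and Kumagai \cite{GK}, by which a scale invariant heat kernel is comparable either to a stretched exponential or to a negative power of one plus the rescaled distance. They used these two functions in place of the heat kernel, and they suggested that the method might extend to metric measure spaces, since data need not lie on a manifold.

The dichotomy, however, describes a heat kernel only up to constants. The approach of \cite{ABH} therefore raises a basic question. On which spaces is a heat kernel actually a function of the distance, exactly or for small bandwidth, and which functions can occur? One would especially like to know whether anomalous diffusion, the typical behavior on fractals, ever has such a description.

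Riemannian manifolds whose heat kernel is a function of the distance are called strongly harmonic, and they have a classical theory \cite{Besse,Szabo}. Beyond manifolds, the results we know of assume either a specific kernel or a curvature bound. Carron and Tewodrose \cite{CT} proved that a space with the Euclidean Gaussian heat kernel is Euclidean, and obtained a similar result for the heat kernel of the sphere. Huang \cite{Huang} proved that a compact RCD$(K,N)$ space with a radial heat kernel is a smooth manifold. In the opposite direction, Kajino \cite{Kaj1,Kaj2} showed that the heat kernel oscillates on the diagonal for large classes of self-similar fractals.

For local heat kernels, we will give a complete answer. Theorem~\ref{localthm} shows that a connected space with a radial local heat kernel is a strongly harmonic manifold. The kernel is not prescribed, and finite dimensionality and smoothness are part of the conclusion. In particular, no choice of metric makes the heat kernel of a diffusion on a fractal radial.

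For kernels that may be nonlocal, we will assume the self-similar form that appears in \cite{GK,ABH}, with arbitrary exponents and profile. Theorem~\ref{selfthm} shows that the only examples are the Gaussian and stable kernels on $\R^n$. Theorem~\ref{pointthm} and Corollary~\ref{datacor} then treat heat kernels that have this form only in the limit of small time. They are analogues of the theorems of Marstrand \cite{Marstrand} and Preiss \cite{Preiss} on densities of measures.

Both classifications begin by extracting a mean value property from the semigroup law. In the local case we compare the fluxes of two radial eigenfunctions. In the self-similar case we find a functional equation for the Mellin transform of the profile, which makes Wiener's Tauberian theorem applicable. A trace inequality in Hilbert space then turns the mean value property into finite dimensionality. Several ingredients have precedents. Embeddings by spherical functions come from \cite{Besse,Szabo}, Gaussian moments of uniform measures from \cite{Preiss,KP}, and harmonic embeddings obtained from low frequencies are used in \cite{LP}. The exponent in Lemma~\ref{pyth} plays the role of Urbanik's characteristic exponent \cite{Urbanik}.

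The paper is organized as follows. Section~\ref{prelim} fixes notation and introduces spherical functions. Section~\ref{rigid} proves the two classifications, and Section~\ref{appl} applies the second to small bandwidth limits. Section~\ref{examples} gives examples, and Section~\ref{concl} lists what remains open. Two technical lemmas are proved in \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

Throughout, $(X,d)$ is a metric space with at least two points that is proper (closed balls are compact), and $\mu$ is a Radon measure with full support. We write $B(x,r)$ for the open ball, $V_x(r)=\mu(B(x,r))$, and $\avg$ for an average with respect to $\mu$. Hilbert spaces are real, with norm $|\cdot|$.

A positive definite kernel is one of the form $\langle\Psi(x),\Psi(y)\rangle$, and a kernel of negative type is one of the form $|\Psi(x)-\Psi(y)|^2$, where $\Psi$ maps $X$ to a Hilbert space. Both classes are convex cones that are closed under pointwise limits \cite{Schoenberg}. Since $d(x,\cdot)$ is a proper map, if $h(d(x,\cdot))$ is continuous then $h$ is continuous on the range of $d(x,\cdot)$.

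\subsection{Radial heat kernels}

\begin{definition}[Heat kernel]\label{hk}
A heat kernel is a continuous function $k:(0,\infty)\times X\times X\to[0,\infty)$ such that, for all $x,y\in X$ and $t,t'>0$,
\begin{enumerate}
\item[(i)] $k(t,x,y)=k(t,y,x)$;
\item[(ii)] $\int k(t,x,z)\,d\mu(z)\le1$;
\item[(iii)] $k(t+t',x,y)=\int k(t,x,z)k(t',z,y)\,d\mu(z)$;
\item[(iv)] $\K_tf:=\int k(t,\cdot,z)f(z)\,d\mu(z)\to f$ in $L^2(\mu)$ as $t\to0$, for all $f\in L^2(\mu)$.
\end{enumerate}
It is stochastically complete if equality holds in (ii). It is radial if $k(t,x,y)$ depends only on $t$ and $d(x,y)$.
\end{definition}

We write $\K_t=e^{-t\LL}$, and $(\E,\F)$ for the Dirichlet form of $\LL\geq0$. We call $k$ \emph{local} if this form is regular and strongly local. In that case we use the following standard facts \cite{CF}. There are cutoff functions in $\F\cap C_c(X)$. We have $\E(u,v)=\int d\Gamma(u,v)$, where the energy measures $\Gamma$ are local, satisfy the Leibniz and chain rules, and extend to $\F_{\rm loc}$. For continuous $u$, the measure $\Gamma(u,u)$ does not charge any level set of $u$ \cite[Theorem 4.3.8]{CF}.

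\begin{definition}[Self-similar kernel]\label{ss}
A profile is a continuous nonincreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)>0$ and $\Phi(\infty)=0$. Given $\alpha,\beta>0$, the associated self-similar kernel is
\begin{equation}\label{selfsim}
k(t,x,y)=t^{-\alpha/\beta}\,\Phi\left(\frac{d(x,y)}{t^{1/\beta}}\right),\qquad t>0.
\end{equation}
\end{definition}

The condition $\Phi(\infty)=0$ is no restriction, as it follows from (ii) when $t\to0$. The dichotomy of \cite{GK} concerns heat kernels for which \eqref{selfsim} holds up to constants inside and outside $\Phi$. Under a chain condition and mild regularity, it says that the profile can then be taken to be one of
\begin{equation}\label{GKprofiles}
\exp\big(-r^{\beta/(\beta-1)}\big)\quad(\beta\ge2),\qquad\qquad (1+r)^{-\alpha-\beta}.
\end{equation}
These are the kernels used in \cite{ABH}. Our proofs do not rely on the dichotomy.

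\subsection{Spherical functions}

\begin{lemma}[Spherical functions]\label{spherical}
Let $k$ be a radial, stochastically complete heat kernel, and let $\lambda>0$ be in the spectrum of $\LL$. There is a function $\phi_\lambda$ with $\phi_\lambda(0)=1$ such that $\phi_\lambda(d(x,y))$ is continuous and positive definite, and such that the following hold for $u=\phi_\lambda(d(\cdot,y))$ and every $y\in X$.
\begin{enumerate}
\item[(a)] $\K_tu=e^{-t\lambda}u$ everywhere.
\item[(b)] If $k$ is local, then $u\in\F_{\rm loc}$ and $\E(u,v)=\lambda\int uv\,d\mu$ for $v\in\F\cap C_c(X)$.
\item[(c)] If $k$ is self-similar and $d$ takes every value in $[0,\infty)$, then the spectrum is $[0,\infty)$ and we can take $\phi_\lambda(r)=\phi_1(\lambda^{1/\beta}r)$.
\end{enumerate}
\end{lemma}

The proof is given in \ref{proofs}.

\section{Rigidity in the heat kernel dichotomy}\label{rigid}

We treat local kernels in Section~\ref{localsec}, where no scaling is assumed, and then self-similar kernels in Section~\ref{selfsec}, where no locality is assumed.

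\subsection{Local kernels}\label{localsec}

A spherical function is an eigenfunction of the radial operators $\K_t$. The first step is to show that it is also an eigenfunction of the averages over small balls.

\begin{lemma}[Mean value property]\label{mvp}
Let $X$ be connected, and let $k$ be a radial, local, stochastically complete heat kernel. There are $\lambda>0$ and $0<R<\frac12\operatorname{diam}X$ such that $\phi=\phi_\lambda$ is positive and strictly decreasing on $[0,R]$. Moreover, for $0<r<R$, the volume $V_x(r)$ does not depend on $x$, and for all $x,y\in X$,
\begin{equation}\label{mv}
\int_{B(x,r)}\phi(d(z,y))\,d\mu(z)=\phi(d(x,y))\int_{B(x,r)}\phi(d(x,z))\,d\mu(z).
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of $\LL$ is unbounded. Otherwise $k(t,x,y)\le k(t,x,x)\le C$ for all $t$, and by (iv) every nonempty open set would have measure at least $1/C$. This is impossible, because a ball in $X$ contains infinitely many disjoint open sets. So we can fix $0<\lambda_1<\lambda_2$ in the spectrum. In this proof we write $\phi_i$ for $\phi_{\lambda_i}$. Choose $R<\frac12\operatorname{diam}X$ with $\phi_1,\phi_2>0$ on $[0,R]$. By connectedness, $d(x,\cdot)$ takes every value in $[0,R]$. Fix $x$ and put $u_i=\phi_i(d(x,\cdot))$.

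\emph{Step 1: monotonicity.} Suppose that $\phi_i(r_1)<c<\phi_i(r_2)$ with $r_1<r_2\le R$. The function $v=(c-u_i)_+1_{B(x,r_2)}$ is nonzero, has compact support in $B(x,r_2)$, and belongs to $\F\cap C_c(X)$. Then
\[
0<\lambda_i\int u_iv\,d\mu=\E(u_i,v)=-\E(v,v),
\]
which is absurd. If $\phi_i$ were constant on a subinterval of $[0,R]$, a nonzero test function $v\ge0$ supported in the corresponding annulus would give $\lambda_i\int u_iv\,d\mu=0$. Hence both $\phi_i$ are strictly decreasing on $[0,R]$.

\emph{Step 2: the fluxes of $u_1$ and $u_2$ are proportional.} Let $0<r<R$, $B=B(x,r)$ and $w_i=(u_i-\phi_i(r))1_B\in\F\cap C_c(X)$. For continuous $v\in\F_{\rm loc}$ define
\[
\Lambda_i(v)=\lambda_i\int_Bu_iv\,d\mu-\E(w_i,v).
\]
By Lemma~\ref{spherical}(b) and locality, $\Lambda_i(v)=0$ if $v$ vanishes near the sphere $\{d(x,\cdot)=r\}$.

We claim that if $w=a_1w_1+a_2w_2$ is positive on an annulus $\{r'<d(x,\cdot)<r\}$, then $a_1\Lambda_1(v)+a_2\Lambda_2(v)\ge0$ for all $v\ge0$. We may assume that $v$ has compact support in $\{d(x,\cdot)>r'\}$. Let $\chi_\epsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\epsilon]$ and to $1$ on $[2\epsilon,\infty)$. Then $v\chi_\epsilon(w)$ has compact support in $B$, so
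\[
\int(a_1\lambda_1u_1+a_2\lambda_2u_2)\,v\chi_\epsilon(w)\,d\mu
=\E(w,v\chi_\epsilon(w))\ge\int\chi_\epsilon(w)\,d\Gamma(w,v).
\]
On $\supp v$ we have $\chi_\epsilon(w)\to1_B=1_{\{w\ne0\}}$ as $\epsilon\to0$. Since $\Gamma(w,v)$ does not charge $\{w=0\}$, the claim follows.

Now use $p=1-\phi_2(r)$ as the radial variable. As a function of $p$, $\phi_1$ is monotone, so $\theta=d\phi_1/d\phi_2$ exists and is finite for almost every $p$. For such $p$ and any $\epsilon>0$, the claim applies to $(\theta+\epsilon)w_2-w_1$ and to $w_1-(\theta-\epsilon)w_2$. Therefore
\begin{equation}\label{flux}
\Lambda_1=\theta\Lambda_2 .
\end{equation}
Taking $v=1$ shows that $\theta>0$.

\emph{Step 3: a differential equation.} Take $v=\phi_1(d(\cdot,y))$ and set
\[
I(p)=\int_Bv\,d\mu,\qquad P(p)=\int w_2v\,d\mu=\int_0^pI(p')\,dp'.
\]
Since $\E(w_i,v)=\lambda_1\int w_iv\,d\mu$, we find
\[
\Lambda_1(v)=\lambda_1\phi_1(r)I,\qquad
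\Lambda_2(v)=\lambda_2\phi_2(r)I+(\lambda_2-\lambda_1)P.
\]
By \eqref{flux}, for almost every $p$,
\[
\big(\lambda_1\phi_1/\theta-\lambda_2\phi_2\big)P'=(\lambda_2-\lambda_1)P.
\]
The coefficient on the left does not depend on $x$ or $y$. Let $P_0,I_0$ correspond to $x=y=o$, for a fixed point $o$. Then $P_0>0$, so the coefficient is nonzero almost everywhere, and the locally Lipschitz function $P/P_0$ has derivative zero. Thus $I=C(x,y)I_0$ for almost every radius, and by left continuity for every $r<R$.

Taking $y=x$ gives $V_x=C(x,x)V_o$ on $(0,R)$. Letting $r\to0$ gives $C(x,y)=C(x,x)\phi_1(d(x,y))$. This proves \eqref{mv} with $\lambda=\lambda_1$.

It remains to show that $C(x,x)$ is constant. It is continuous, because $\int h(d(x,z))\,d\mu(z)$ is continuous in $x$ for $h\in C_c([0,R))$. Since $k$ is radial,
\[
\int_{B(x,R)}k(t,x,z)\,d\mu(z)=C(x,x)\,b(t)
\]
for some function $b$. By (ii) and (iv), the left side tends to $1$ locally in measure as $t\to0$. Hence $C(x,x)$ is constant.
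\end{proof}

The next lemma produces the manifold. It uses only the conclusions of Lemma~\ref{mvp}. Write $\phi(d(x,y))=\langle\Psi(x),\Psi(y)\rangle$, where $\Psi$ maps $X$ continuously to the unit sphere of a Hilbert space $H$ that is the closed span of $\Psi(X)$.

\begin{lemma}[Smoothness]\label{smooth}
There is an integer $n\ge1$ such that $\Psi$ maps a neighborhood of each point homeomorphically onto a smooth $n$-dimensional submanifold of $H$. The measure $\mu$ is a constant multiple of the volume of the induced Riemannian metric $g_0$.
\end{lemma}

\begin{proof}
Fix $o\in X$ and let $N$ be the closed ball of radius $R/2$ about $o$. On $N$, the distance $|\Psi(x)-\Psi(z)|$ is a strictly increasing function of $d(x,z)$, and we identify $N$ with its image in $H$. There is $\delta\in(0,1)$ such that, for $x\in N$ near $o$ and $r\le\delta$, the set $\{z\in N:|z-x|<r\}$ is a ball of $X$. Its measure $V(r)$ does not depend on $x$ or $o$. For smooth $\chi$ vanishing on $[\delta^2,\infty)$, define a smooth map $T_\chi:H\to H$ and a number $c_\chi$ by
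\[
T_\chi(\xi)=\int_N\chi(|\xi-z|^2)\,z\,d\mu(z),\qquad
c_\chi=\int\chi(r^2)\Big(1-\frac{r^2}{2}\Big)dV(r).
\]
By \eqref{mv},
\begin{equation}\label{fixed}
T_\chi(x)=c_\chi x\qquad\text{for $x\in N$ near $o$}.
\end{equation}

The derivative $DT_\chi(o)$ is an integral of rank one operators, so it is compact. If $c_\chi\ne0$, the map $G=T_\chi-c_\chi\,\mathrm{Id}$ therefore has a Fredholm derivative at $o$. Let $\Pi$ be the orthogonal projection onto its range. By the implicit function theorem, $\{\Pi G=0\}$ is a finite dimensional smooth submanifold near $o$. By \eqref{fixed} it contains a neighborhood of $o$ in $N$.

Among all smooth submanifolds containing a neighborhood of $o$ in $N$, choose one, $Y$, of least dimension $n$. We have $n\ge1$ since $o$ is not isolated. If a smooth function vanishes on $N$ near $o$, then its differential vanishes on $T_oY$, for otherwise its zero set in $Y$ would have smaller dimension. Let $e\in T_oY$ be a unit vector. We apply this remark to $|\xi|^2-1$, which gives $\langle o,e\rangle=0$, and to $\langle T_\chi(\xi)-c_\chi\xi,e\rangle$, which gives
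\[
c_\chi=-2\int_N\chi'(|z-o|^2)\,\langle z-o,e\rangle^2\,d\mu(z).
\]
For nonincreasing $\chi$, summing over an orthonormal basis of $T_oY$ yields
\begin{equation}\label{trace}
n\,c_\chi\le-2\int\chi'(r^2)\,r^2\,dV(r).
\end{equation}
Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$, and put $W(\ell)=\int\chi_0(r^2/\ell^2)\,dV(r)$. For $\ell<\delta$, \eqref{trace} gives $\ell W'(\ell)\ge n(1-\ell^2)W(\ell)$. Thus $\ell^{-n}e^{n\ell^2/2}W(\ell)$ is nondecreasing, and $V(r)\le Cr^n$ for small $r$.

It follows that, near $o$, $\mu$ is absolutely continuous with respect to the volume of $Y$. Let $\omega_n$ be the volume of the unit ball of $\R^n$. Since $V$ does not depend on the center, the Lebesgue differentiation theorem shows that $c=\lim_{r\to0}V(r)/(\omega_nr^n)$ exists and is positive, and that $\mu=c\,\vol_Y|_N$ near $o$. Hence $N$ has Lebesgue density one in $Y$ at \emph{every} point of $N$ near $o$.

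If there were points of $Y\setminus N$ arbitrarily close to $o$, we could take such a point and a nearest point of $N$ in a chart of $Y$. At the latter point, $N$ would have upper density at most $1/2$. So $N$ contains a neighborhood of $o$ in $Y$. The numbers $n$ and $c$ are determined by $V$, so they do not depend on $o$.
\end{proof}

\begin{theorem}[Radial local heat kernels]\label{localthm}
Let $X$ be connected, and let $k$ be a radial, local, stochastically complete heat kernel. Then $X$ is a smooth manifold, and there are a complete Riemannian metric $g$ and a constant $c>0$ such that
\begin{enumerate}
\item[(a)] $\mu=c\,\vol_g$, and $ck$ is the heat kernel of the Laplace--Beltrami operator $\Delta_g$;
\item[(b)] $d$ is a strictly increasing function of the geodesic distance $d_g$.
\end{enumerate}
In particular, $(X,g)$ is strongly harmonic.
\end{theorem}

\begin{proof}
Let $g=(n/\lambda)g_0$ and $\rho(r)=\sqrt{2-2\phi(r)}$, so that $|\Psi(x)-\Psi(z)|=\rho(d(x,z))$. A path from $x$ that leaves $B(x,r)$, with $r<R$, has $g_0$-length at least $\rho(r)$. So $d_g$-Cauchy sequences are $d$-Cauchy, and $g$ is complete.

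For $r<R$ let $\epsilon(t,r)=\int_{X\setminus B(x,r)}k(t,x,z)\,d\mu(z)$. By Lemma~\ref{mvp} and stochastic completeness, this does not depend on $x$. Take nonzero $v,\eta\in\F\cap C_c(X)$ with values in $[0,1]$, supported in one ball of radius $r/2$, with $\eta=1$ near $\supp v$. Then
\[
\frac{\epsilon(t,r)}{t}\int v\,d\mu\le\frac1t\int v\,(\eta-\K_t\eta)\,d\mu\longrightarrow\E(v,\eta)=0,
\]
so $\epsilon(t,r)=o(t)$. Also, by Lemma~\ref{spherical}(a),
\[
\int k(t,x,z)\,\rho(d(x,z))^2\,d\mu(z)=2(1-e^{-\lambda t}).
\]

Let $f\in C_c^\infty(X)$. In $g_0$-normal coordinates $\zeta$ at $x$, the distance in $H$ is $|\zeta|+\mathcal O(|\zeta|^3)$ and the volume density is $1+\mathcal O(|\zeta|^2)$. By Taylor's formula, the conditional $\mu$-mean of $f$ on a small sphere $\{d(x,\cdot)=r\}$ is
\[
f(x)+\frac{\rho(r)^2}{2n}\Delta_{g_0}f(x)+\mathcal O(\rho(r)^3),
\]
uniformly in $x$. Since $k$ is radial, for all small $r$ we obtain
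\[
\Big|\K_tf-f-\frac{1-e^{-\lambda t}}{n}\Delta_{g_0}f\Big|\le C_f\big(\epsilon(t,r)+\rho(r)\,t\big).
\]
Hence $(\K_tf-f)/t\to\Delta_gf$ uniformly. Outside the $r$-neighborhood of $\supp f$, the $L^1$ norm of $\K_tf/t$ is at most $\|f\|_1\epsilon(t,r)/t$, so the convergence also holds in $L^2$. Thus $\LL=-\Delta_g$ on $C_c^\infty(X)$. On a complete manifold $\Delta_g$ is essentially self-adjoint on this space \cite{Strichartz}, which proves (a).

By Varadhan's formula $d_g^2=-\lim_{t\to0}4t\log k$ (see \cite{Norris}), $d_g$ is a function of $d$. If $r<d(x,y)$, a minimizing geodesic from $x$ to $y$ contains a point $z\ne y$ with $d(x,z)=r$, and $d_g(x,z)<d_g(x,y)$. So this function is strictly increasing, which proves (b).
\end{proof}

The conclusion cannot be narrowed to Euclidean or symmetric spaces. Every complete simply connected harmonic manifold has a radial heat kernel \cite{Szabo}, and this class includes the nonsymmetric spaces of Damek and Ricci \cite{DR}.

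\subsection{Self-similar kernels}\label{selfsec}

In this section $k$ has the form \eqref{selfsim} and satisfies (ii) and (iii). We do not assume (iv), stochastic completeness or connectedness. Since $k$ may be nonlocal, the flux argument is not available.

We begin with volume bounds of the kind proved in \cite{GHL}. For later use we state them for approximately self-similar kernels. For any kernel $k$ and any bandwidth $\ell>0$, put
\begin{equation}\label{error}
e_\Phi(\ell,x)=\sup_{y\in X}\big|\ell^\alpha k(\ell^\beta,x,y)-\Phi(d(x,y)/\ell)\big|.
\end{equation}

\begin{lemma}[Volume bounds]\label{volume}
There are $\delta,L,c,C>0$, depending only on $\Phi,\alpha,\beta$, with the following property. If a kernel satisfies (i)--(iii) and $e_\Phi(\ell,x)\le\delta$ for $\ell\in\{Lr,\ r/L,\ 2^{1/\beta}r/L\}$, then $cr^\alpha\le V_x(r)\le Cr^\alpha$.
\end{lemma}

The proof is given in \ref{proofs}. The next lemma is the key step. It shows that the semigroup law forces the dilates of $\Phi$ to determine every radial measure.

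\begin{lemma}[Deconvolution]\label{deconv}
Let $\nu$ be a locally finite signed measure on $[0,\infty)$ with $|\nu|([0,r])\le Cr^\alpha$ for all $r$. If $\int\Phi(r/\ell)\,d\nu(r)=0$ for all $\ell>0$, then $\nu=0$. Moreover, $k$ is a stochastically complete heat kernel, and there is $\omega>0$ such that
\begin{equation}\label{uniform}
V_x(r)=\omega r^\alpha\qquad\text{for all }x\in X,\ r>0.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{volume} and (ii), $\int r^\alpha\,(-d\Phi(r))<\infty$. So the Mellin transform $M(z)=\int_0^\infty\Phi(r)r^{z-1}dr$ is continuous for $0<\operatorname{Re}z\le\alpha$, and $zM(z)=\int r^z\,(-d\Phi(r))$ extends continuously to $\operatorname{Re}z=0$.

Let $G_\sigma(r)=\Phi(r)\Phi(\sigma r)$. The semigroup law with $x=y$ and times $\ell^\beta$ and $(\ell/\sigma)^\beta$ reads
\begin{equation}\label{diag}
\ell^{-\alpha}\int G_\sigma(r/\ell)\,dV_x(r)=\Phi(0)(1+\sigma^\beta)^{-\alpha/\beta}.
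\end{equation}
Letting $\sigma\to0$ proves stochastic completeness. The left side of \eqref{diag} equals $\int\ell^{-\alpha}V_x(\ell r)\,(-dG_\sigma(r))$, and we average it over $\ell$. The functions
\[
W_T(r)=\frac1{\log T}\int_1^T\ell^{-\alpha}V_x(\ell r)\,\frac{d\ell}{\ell}
\]
lie between $cr^\alpha$ and $Cr^\alpha$, and $r^{-\alpha}W_T(r)-W_T(1)=\mathcal O(|\log r|/\log T)$. So $W_T(r)\to\omega r^\alpha$ along a sequence $T\to\infty$, for some $\omega>0$. By dominated convergence,
\[
\alpha\omega\int_0^\infty\Phi(r)\Phi(\sigma r)\,r^{\alpha-1}dr=\Phi(0)(1+\sigma^\beta)^{-\alpha/\beta}.
\]
Multiplying by $z\sigma^{z-1}$ and integrating in $\sigma$, we obtain, with Euler's gamma function,
\begin{equation}\label{functional}
\alpha\omega\,zM(z)\,M(\alpha-z)=\Phi(0)\,\frac{\Gamma(1+z/\beta)\,\Gamma((\alpha-z)/\beta)}{\Gamma(\alpha/\beta)}
\end{equation}
for $0<\operatorname{Re}z<\alpha$. By continuity this holds on $\operatorname{Re}z=0$, where the right side has no zeros. Hence $M(\alpha-i\tau)\ne0$ for all $\tau\in\R$. At $z=0$ we find $\alpha\omega M(\alpha)=1$, so $\omega$ does not depend on $x$.

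Now substitute $r=e^u$. The function $f(u)=e^{\alpha u}\Phi(e^u)$ is integrable, and its Fourier transform $M(\alpha-i\tau)$ has no zeros. By Wiener's theorem \cite[Chapter 9]{Rudin}, its translates span a dense subspace of $L^1(\R)$. The image $\tilde\nu$ of $r^{-\alpha}\nu$ has uniformly bounded variation on unit intervals and annihilates these translates. For $\psi\in C_c(\R)$, the bounded function $\psi*\tilde\nu$ also annihilates them, so it vanishes. Thus $\nu=0$.

Applying this to $dV_x-\alpha\omega r^{\alpha-1}dr$ gives \eqref{uniform}. Then $\K_tf\to f$ pointwise and boundedly for $f\in C_c(X)$. Since the $\K_t$ are contractions of $L^2$, (iv) follows.
\end{proof}

By \eqref{uniform} and properness, $d(x,\cdot)$ takes every value in $[0,\infty)$. We next obtain a substitute for geodesics.

\begin{lemma}[Intermediate points]\label{between}
There is $\vartheta<1$ such that, for all $x\neq y$, some $z$ satisfies $\max\{d(x,z),d(y,z)\}<\vartheta\,d(x,y)$.
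\end{lemma}

\begin{proof}
Let $D=d(x,y)$, and let $\pi_{xy}$ be the image of $D^{-\alpha}\mu$ under the map $z\mapsto(d(x,z)/D,\,d(y,z)/D)$. By the semigroup law,
\[
\int\Phi(r_1/\ell_1)\Phi(r_2/\ell_2)\,d\pi_{xy}(r_1,r_2)=(\ell_1\ell_2/\ell)^\alpha\,\Phi(1/\ell),\qquad\ell^\beta=\ell_1^\beta+\ell_2^\beta.
\]
The right side does not depend on $x,y$, and both marginals of $\pi_{xy}$ are $\alpha\omega r^{\alpha-1}dr$. We apply Lemma~\ref{deconv} to the difference of two such measures, first in $r_1$ with $\ell_2$ fixed, and then in $r_2$ with $r_1$ restricted to a Borel set. This shows that $\pi_{xy}=\pi$ is the same for all pairs.

The metric is not an ultrametric, since otherwise spheres of positive radius would be open, whereas they are null by \eqref{uniform}. So the assertion holds for one pair and some $\vartheta<1$. This gives $\pi([0,\vartheta)^2)>0$, and the assertion follows for all pairs.
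\end{proof}

\begin{lemma}[Pythagorean identity]\label{pyth}
There is $\kappa>0$ such that $d^\kappa$ is of negative type and, for all $x,y\in X$ and $r>0$,
\begin{equation}\label{pythag}
\avg_{z\in B(x,r)}\big(d(z,y)^\kappa-d(x,z)^\kappa\big)=d(x,y)^\kappa .
\end{equation}
\end{lemma}

\begin{proof}
For a function $h$ on $[0,\infty)$ write $\bar h(r)=\alpha r^{-\alpha}\int_0^rh(u)u^{\alpha-1}du$. Let $\phi=\phi_1$ be as in Lemma~\ref{spherical}(c), and fix $x,y$ and $\sigma>0$. By Lemma~\ref{spherical}(a), the bounded function
\[
z\mapsto\phi(\sigma d(z,y))-\phi(\sigma d(x,y))\,\phi(\sigma d(x,z))
\]
has integral zero against $k(t,x,\cdot)\mu$ for every $t$. Multiply $\mu$ by this function, take the image under $d(x,\cdot)$, and apply Lemma~\ref{deconv}. The result is
\begin{equation}\label{mvself}
\avg_{z\in B(x,r)}\phi(\sigma d(z,y))=\phi(\sigma d(x,y))\,\bar\phi(\sigma r).
\end{equation}

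If $h(d)$ is of negative type, then $\sqrt{h(d)}$ satisfies the triangle inequality, and Lemma~\ref{between} gives
\begin{equation}\label{doubling}
h(r)\le4\sup_{[0,\vartheta r]}h.
\end{equation}
In particular, $h$ cannot vanish near $0$ unless it vanishes identically.

For $0\le\eta\le\frac12$, let $\mathcal S_\eta$ be the set of continuous $h$ with $\bar h(1)=1$ such that, for all $\sigma>0$, the kernel $h(\sigma d)$ is of negative type and
\begin{equation}\label{eta}
\avg_{z\in B(x,r)}h(\sigma d(z,y))=\big(1-\eta\bar h(\sigma r)\big)\,h(\sigma d(x,y))+\bar h(\sigma r)
\end{equation}
for all $x,y,r$. We have $\phi\not\equiv1$ by Lemma~\ref{spherical}(a) and stochastic completeness. Hence $\eta_\epsilon=1-\bar\phi(\epsilon)$ is positive, and it tends to $0$ with $\epsilon$. By \eqref{mvself}, the function $(1-\phi(\epsilon\,\cdot))/\eta_\epsilon$ belongs to $\mathcal S_{\eta_\epsilon}$ for small $\epsilon$.

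We claim that $\bigcup_\eta\mathcal S_\eta$ is precompact for locally uniform convergence. If $d(x,y)\le\frac12$, we average the inequality $h(d(x,y))\le2h(d(x,z))+2h(d(z,y))$ over $z\in B(x,\frac12)$ and get $h\le2^{\alpha+2}$ on $[0,\frac12]$. By \eqref{doubling}, the family is uniformly bounded on bounded intervals. For $D=d(x,y)\le1$, we use \eqref{eta} with $r=\sigma=1$ and the inclusion $B(x,1)\subset B(y,1+D)$ to get
\[
\tfrac12h(D)\le\avg_{B(x,1)}h(d(\cdot,y))-\avg_{B(y,1)}h(d(\cdot,y))\le C\big((1+D)^\alpha-1\big).
\]
By the triangle inequality for $\sqrt{h(d)}$, the functions $\sqrt{h(d(o,\cdot))}$ are therefore equicontinuous on $X$, for a fixed point $o$. The claim follows from the Arzel\`a--Ascoli theorem, since $d(o,\cdot)$ is proper and onto.

Letting $\epsilon\to0$, we see that $\mathcal S_0$ is nonempty. It is also compact and convex. The maps $S_\sigma h=h(\sigma\,\cdot)/\bar h(\sigma)$ act continuously on $\mathcal S_0$ and satisfy $S_\sigma S_{\sigma'}=S_{\sigma\sigma'}$. By the Schauder--Tychonoff theorem each has a fixed point. The fixed point sets for $\sigma=2^{1/2^j}$ are compact and decrease with $j$, so they have a common element $h$. It is fixed by a dense set of dilations, hence by all of them. Thus $h(\sigma r)=\bar h(\sigma)h(r)$, which gives $h(r)=h(1)r^\kappa$ with $h(1)>0$. We have $\kappa>0$ because $h$ is continuous and $h(0)=0$. Now \eqref{eta} with $\eta=0$ is \eqref{pythag}.
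\end{proof}

For $0<b\le2$, let
\[
q_{n,b}(|x|)=(2\pi)^{-n}\int_{\R^n}e^{ix\cdot\xi-|\xi|^b}\,d\xi
\]
be the rotationally invariant stable density. It is Gaussian for $b=2$.

\begin{theorem}[Self-similar heat kernels]\label{selfthm}
Let $k$ be a self-similar kernel \eqref{selfsim} that satisfies (ii) and (iii). Then there is $s\in(0,1]$ such that $n=\alpha s$ is an integer, $b=\beta s\le2$, and $(X,d)$ is isometric to $\R^n$ with the distance $|x-y|^s$. Under this isometry, $\mu$ is a multiple of Lebesgue measure, $\LL$ is a multiple of $(-\Delta)^{b/2}$, and
\begin{equation}\label{stable}
\Phi(r)=c_1\,q_{n,b}\big(c_2r^{1/s}\big)\qquad\text{for some }c_1,c_2>0.
\end{equation}
\end{theorem}

\begin{proof}
Put $s=2/\kappa$ and $n=\alpha s$, which so far is a real number. By Lemma~\ref{pyth} we can regard $X$ as a subset of a Hilbert space $H$ with $d(x,y)=|x-y|^s$. We may assume that $0\in X$ and that $H$ is the closed span of $X$. A ball of $H$ with radius $r$ and center in $X$ has measure $\omega r^n$. The identity \eqref{pythag} says that $\avg_{z\in B(x,r)}\langle z-x,x-y\rangle=0$ for all $y\in X$. So the barycenter of each such ball is its center. Superposing balls, we obtain
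\begin{equation}\label{gauss}
x=\frac1{Z_R}\int z\,e^{-|x-z|^2/2R^2}\,d\mu(z),\qquad x\in X,\ R>0,
\end{equation}
where the normalizing constant $Z_R$ does not depend on $x$.

Let $\zeta=z/R$, where $z$ has the law $Z_R^{-1}e^{-|z|^2/2R^2}d\mu(z)$. For every $R$, the density of $|\zeta|$ is proportional to $r^{n-1}e^{-r^2/2}$. Hence the positive operator $Q_R=\mathbb E[\zeta\otimes\zeta]$ has trace $n$. Also $\mathbb E\zeta=0$ by \eqref{gauss}. For fixed $x\in X$ and $R\to\infty$, \eqref{gauss} gives
\[
e^{|x|^2/2R^2}x=R\,\mathbb E\big[\zeta\,e^{\langle x,\zeta\rangle/R}\big]=Q_Rx+\mathcal O(1/R).
\]
So $Q_Rv\to v$ for every $v$ in the linear span of $X$. If $e_1,\dots,e_N$ are orthonormal vectors in this span, then
\[
N=\lim_{R\to\infty}\sum_{i=1}^N\langle Q_Re_i,e_i\rangle\le n.
\]
Thus $H=\R^N$ with $N\le n$. On the other hand, $B(0,1)$ is covered by $\mathcal O(r^{-N})$ balls of measure $\omega r^n$, so $n\le N$. Hence $n=N$.

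The measure $\mu$ is now absolutely continuous on $\R^n$, with density $(\omega/\omega_n)1_X$ by Lebesgue differentiation. By \eqref{uniform}, $X$ has full Lebesgue measure in each ball about $0$. Since $X$ is closed, $X=\R^n$, and the triangle inequality gives $s\le1$.

Finally, $\K_t$ is convolution with a rotationally invariant probability density. By \eqref{selfsim} its Fourier transform has the form $\psi(t^{1/b}|\xi|)$. The semigroup law gives $\psi(r)=e^{-cr^b}$ with $c>0$, and this is a characteristic function only if $b\le2$.
\end{proof}

Conversely, each space and operator in Theorem~\ref{selfthm} has a self-similar heat kernel, so the list is exact.

\section{Application to diffusion maps on metric measure spaces}\label{appl}

On a curved manifold, the Gaussian kernel agrees with the heat kernel only as the bandwidth tends to zero. We therefore turn to kernels for which the error \eqref{error} is small. Convergence of spaces will be in the pointed measured Gromov--Hausdorff sense.

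\subsection{Stability of the classification}

\begin{theorem}[Stability]\label{stabthm}
Fix $\alpha,\beta$ and a profile $\Phi$. Let $k_j$ be heat kernels on spaces $(X_j,d_j,\mu_j)$, with errors $e_\Phi^j$, and let $A_j\subset X_j$ be closed sets with $x_j\in A_j$. Suppose that for all $\ell,R>0$,
\[
\sup_{y\in A_j\cap B(x_j,R)}e^j_\Phi(\ell,y)\to0,\qquad\mu_j\big(B(x_j,R)\setminus A_j\big)\to0.
\]
Then $\Phi$ has the form \eqref{stable}, with $s,n,b$ as in Theorem~\ref{selfthm}. Moreover, $(A_j,d_j,\mu_j,x_j)$ converges to $(\R^n,|x-y|^s,c\,dx,0)$ for some $c>0$.
\end{theorem}

\begin{proof}
Fix $r,R>0$. By Lemma~\ref{volume}, for large $j$ we have $cr^\alpha\le\mu_j(B(y,r))\le Cr^\alpha$ for all $y\in A_j\cap B(x_j,R)$. This bounds the size of separated subsets of these sets. By Gromov's compactness theorem, every subsequence has a further subsequence converging to a proper space $(Y,d,\mu,o)$. By the second hypothesis, $\mu$ inherits the volume bounds, so it has full support.

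Define $k$ on $Y$ by \eqref{selfsim}. Property (ii) passes to the limit by lower semicontinuity. To prove (iii), let $y_j,y_j'\in A_j$ converge to $y,y'\in Y$, and consider
\[
k_j(t+t',y_j,y_j')=\int k_j(t,y_j,z)\,k_j(t',y_j',z)\,d\mu_j(z).
\]
By (ii), the region $d_j(y_j,z)\ge R$ contributes at most $t^{-\alpha/\beta}\Phi(R/t^{1/\beta})+o(1)$. On bounded regions, the complement of $A_j$ contributes $o(1)$, and both factors are uniformly close to the corresponding values of \eqref{selfsim}. Letting $j\to\infty$ and then $R\to\infty$ gives (iii) on $Y$.

Theorem~\ref{selfthm} now identifies $Y$ and $\Phi$. The function $q_{n,b}$ is smooth and even with $q_{n,b}''(0)<0$, so
\begin{equation}\label{origin}
\Phi(0)-\Phi(r)\asymp r^{2/s}\qquad\text{as }r\to0.
\end{equation}
Thus $\Phi$ determines $s$. It also determines $\omega=1/(\alpha M(\alpha))$. The limit is therefore the same for all subsequences.
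\end{proof}

\subsection{Small bandwidth limits}

We now allow the profile to vary from point to point, as it does when the sampling density is not uniform.

\begin{theorem}[Pointwise rigidity]\label{pointthm}
Let $k$ be a heat kernel on $X$, let $\alpha,\beta>0$, and let $E\subset X$ be a Borel set. Suppose that $(\Phi_x)_{x\in E}$ is a Borel family of profiles such that, for every $x\in E$,
\begin{equation}\label{asymptotic}
\lim_{t\to0}\ \sup_{y\in X}\left|t^{\alpha/\beta}k(t,x,y)-\Phi_x\left(\frac{d(x,y)}{t^{1/\beta}}\right)\right|=0.
\end{equation}
Then, up to a null set, $E$ is a countable union of compact sets $A$ such that the following holds at almost every $x\in A$. There is $s\in(0,1]$ with $n=\alpha s\in\mathbb N$ and $b=\beta s\le2$, the profile $\Phi_x$ has the form \eqref{stable}, and $(A,d/\ell,\mu/\ell^\alpha,x)$ converges to $(\R^n,|\cdot|^s,c\,dx,0)$ as $\ell\to0$.
\end{theorem}

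\begin{proof}
By the theorems of Egorov and Lusin, $E$ is, up to a null set, a countable union of compact sets $A$ on which \eqref{asymptotic} is uniform and $x\mapsto\Phi_x$ is continuous in the supremum norm. By Lemma~\ref{volume} and compactness, $V_x(r)\asymp r^\alpha$ uniformly for $x\in A$ and small $r$. The density theorems \cite[2.10.19]{Federer} then show that $\mu$ is comparable to the Hausdorff measure $\mathcal H^\alpha$ on $A$, and that
\begin{equation}\label{density}
\mu(B(x,r)\setminus A)=o(r^\alpha)\qquad\text{for almost every }x\in A.
\end{equation}
Fix such an $x$ and let $\ell_j\to0$. On $(X,d/\ell_j,\mu/\ell_j^\alpha)$, the heat kernels $k_j(t,y,z)=\ell_j^\alpha k(\ell_j^\beta t,y,z)$ satisfy the hypotheses of Theorem~\ref{stabthm} with $A_j=A$, $x_j=x$ and $\Phi=\Phi_x$.
\end{proof}

Two distances are used in \cite{ABH}: the ambient Euclidean distance and the geodesic distance. For both, the exponent $s$ equals one. Recall that a set is $n$-rectifiable if it is covered, up to a null set, by countably many Lipschitz images of subsets of $\R^n$.

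\begin{corollary}[Euclidean and geodesic distances]\label{datacor}
In Theorem~\ref{pointthm}, let $\mu(E)>0$. Suppose either that $X\subset\R^N$ carries the Euclidean distance, or that $X$ is geodesic and $\mu$ is doubling. Then $\alpha$ is an integer, $\beta\le2$, $E$ is $\alpha$-rectifiable, and
\[
\Phi_x(r)=c_1(x)\,q_{\alpha,\beta}\big(c_2(x)r\big)\qquad\text{for almost every }x\in E.
\]
\end{corollary}

\begin{proof}
In the first case, the limit space embeds isometrically in $\R^N$. For $s<1$ this is impossible. Indeed, the Gram matrix $\frac12(t_i^{2s}+t_j^{2s}-|t_i-t_j|^{2s})$ is a covariance matrix of fractional Brownian motion, and it is nonsingular for any number of distinct $t_i>0$.

In the second case, doubling and \eqref{density} give $\operatorname{dist}(z,A)=o(d(z,x))$ as $z\to x$. So the limit space is also the limit of the geodesic spaces $(X,d/\ell,x)$. It is therefore geodesic, and again $s=1$.

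For rectifiability we use Bate's theorem \cite{Bate}: a set of finite $\mathcal H^n$ measure in a complete metric space is $n$-rectifiable if, at $\mathcal H^n$-almost every point, its lower density is positive and all its tangent spaces are supported on uniformly bi-Lipschitz copies of $\R^n$. Each set $A$ has these properties by Theorem~\ref{pointthm} and its proof.
\end{proof}

\begin{remark}[The profiles of the dichotomy]
{\rm By \eqref{origin}, every profile that occurs satisfies $\Phi(0)-\Phi(r)=\mathcal O(r^2)$. Among the profiles \eqref{GKprofiles}, only the Gaussian does. So the other kernels used in \cite{ABH} are not heat kernels on any space, and they are not short time asymptotics of a heat kernel on any set of positive measure. This concerns the kernel at a single step. It does not rule out convergence of suitably normalized generators, or of many iterations of the kernel.}
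\end{remark}

\section{Examples}\label{examples}

\subsection{Example 1: Closed manifolds}

On a closed $n$-manifold, the heat kernel $p_t$ satisfies \eqref{asymptotic} with the profile $q_{n,2}$. For $0<\beta<2$, the heat kernel of $(-\Delta_g)^{\beta/2}$ is $\int p_{t^{2/\beta}u}\,\nu(du)$, where $\nu$ is the one-sided stable law of index $\beta/2$. Since $p_t\le C(1+t^{-n/2})$ and $\nu$ has all negative moments, dominated convergence gives \eqref{asymptotic} with the profile $q_{n,\beta}$. So every pair of exponents allowed by Corollary~\ref{datacor} occurs on curved spaces.

\subsection{Example 2: Fractals and the Heisenberg group}

Consider any geodesic doubling space whose heat kernel has two-sided sub-Gaussian bounds with exponents $\alpha$ and $\beta>2$. By Corollary~\ref{datacor}, \eqref{asymptotic} fails almost everywhere for every Borel family of profiles. For the Sierpi\'nski gasket and carpets this already follows from \cite{Kaj1,Kaj2}, but here no self-similarity or symmetry is needed.

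On the first Heisenberg group, balls have volume exactly $\omega r^4$ and $k(t,x,x)=ct^{-2}$, yet the space is not Euclidean. So neither \eqref{uniform} nor the behavior on the diagonal would suffice in our theorems.

\subsection{Example 3: Ultrametric spaces}

The $p$-adic numbers carry nonlocal radial heat kernels that satisfy \eqref{selfsim} up to constants, with the polynomial profile and any $\beta>0$ \cite{BGPW}. Thus the exact scaling in Theorem~\ref{selfthm} cannot be replaced by two-sided bounds, even for radial kernels.

\section{Conclusion and future work}\label{concl}

Diffusion maps starts from the assumption that the data lie on a manifold. Our results show that this assumption is forced if a function of the distance is to be the heat kernel of a diffusion. If a self-similar kernel is only required to match a heat kernel for small bandwidth, then rectifiability is forced, and the Gaussian and stable densities are the only possible profiles.

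We have not classified nonlocal radial heat kernels without scaling. We expect that on connected spaces they also exist only on harmonic manifolds, and Lemma~\ref{smooth} would give smoothness once the conclusions of Lemma~\ref{mvp} were known. A second open case is that of kernels $w_t(x)\Phi(d(x,y)/t^{1/\beta})w_t(y)$, which arise from the density normalizations used in practice.

\appendix

\section{Proofs of technical lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{spherical}}

\begin{proof}
Let $k_t^x=k(t,x,\cdot)\in L^2$, and let $\mathsf P$ be the spectral measure of $\LL$. Since $\K_{t'}k_t^x=k^x_{t+t'}$, the measure
\[
m_{xy}(d\tau)=e^{2t\tau}\langle\mathsf P(d\tau)k_t^x,k_t^y\rangle
\]
does not depend on $t$. Its Laplace transform is $k(\cdot,x,y)$, so it depends only on $d(x,y)$. Put $m=m_{xx}$. By the Cauchy--Schwarz inequality, $|m_{xy}|\le m$. By (iv) the functions $k_t^x$ span a dense subspace, so the support of $m$ is the spectrum.

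Let $J_j=[\lambda-\lambda/j,\lambda+\lambda/j]$ and $K_j(x,y)=m_{xy}(J_j)/m(J_j)$. This kernel is radial, continuous and positive definite, and it equals $1$ on the diagonal. The function $u_j=K_j(\cdot,y)$ is the continuous version of $m(J_j)^{-1}e^{t\LL}\mathsf P(J_j)k_t^y$, so it lies in the domain of $\LL$. From $|m_{xy}|\le m$ we get the pointwise bounds
\begin{equation}\label{approx}
|u_j|\le1,\qquad|\K_tu_j-e^{-t\lambda}u_j|\le t\lambda/j,\qquad|\LL u_j-\lambda u_j|\le\lambda/j.
\end{equation}
In particular,
\[
|K_j(x,y)-K_j(x',y)|\le e^\lambda\big(\|k_1^x-k_1^{x'}\|_1+2\lambda/j\big).
\]
The map $x\mapsto k_1^x$ is continuous in $L^1$, by stochastic completeness and Scheff\'e's lemma. So a subsequence of $K_j$ converges locally uniformly. The limit defines $\phi_\lambda$, and (a) follows from \eqref{approx}.

For (b), let $\eta\in\F\cap C_c(X)$ be a cutoff. The Leibniz rule gives
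\[
\E(\eta u_j,\eta u_j)=\int\eta^2u_j\,\LL u_j\,d\mu+\int u_j^2\,d\Gamma(\eta,\eta),
\]
which is bounded by \eqref{approx}. So $\eta u_j\to\eta u$ weakly in $\F$. If $\eta=1$ near $\supp v$, then $\E(\eta u_j,v)=\int v\,\LL u_j\,d\mu$, and we pass to the limit.

For (c), write $m^r=m_{xy}$ when $d(x,y)=r$. Comparing Laplace transforms shows that $m$ is a multiple of $\tau^{\alpha/\beta-1}d\tau$, and that $m^{\sigma r}(J)=\sigma^{-\alpha}m^r(\sigma^\beta J)$ for bounded intervals $J$. So the kernel $K_j$ for $\lambda$, at distance $r$, equals the kernel $K_j$ for $1$, at distance $\lambda^{1/\beta}r$. We use the same subsequence for all $\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{volume}}

\begin{proof}
Let $\delta=2^{-\alpha/\beta}\Phi(0)/8$, and choose $L$ with $\Phi(1/L)\ge\Phi(0)/2$ and $\Phi(L)\le\delta$. For $\ell=Lr$ we have $k(\ell^\beta,x,\cdot)\ge\Phi(0)\ell^{-\alpha}/4$ on $B(x,r)$, and (ii) gives the upper bound. For $\ell=r/L$ we have $k(\ell^\beta,x,\cdot)\le2\delta\ell^{-\alpha}$ outside $B(x,r)$. Therefore
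\[
7\delta\le\ell^\alpha k(2\ell^\beta,x,x)=\ell^\alpha\int k(\ell^\beta,x,z)^2\,d\mu(z)\le4\Phi(0)^2\ell^{-\alpha}V_x(r)+2\delta,
\]
which gives the lower bound.
\end{proof}

\end{document}
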